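# The Price of Concavity in Pure Differential Privacy via a Spectral Gap for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopkins, Kamath and Majid made the exponential mechanism efficient by choosing concave scores, which turns it into log-concave sampling. We determine what this restriction costs when running time, dimension and adaptivity are unlimited. At constant confidence it is nearly free: every $\varepsilon$-differentially private algorithm with $N$ outputs can be simulated, to small constant total variation, by *one* log-concave sample with privacy parameter $O(\varepsilon\log\log N)$. At high confidence it is expensive. Selecting among $N$ candidates by composing log-concave mechanisms has optimal error $\tilde\Theta(\log N\cdot\log(1/\beta)/\varepsilon)$, where the exponential mechanism pays only the sum of the two logarithms. The lower bound extends to quasi-concave scores of polynomial size, and a polynomial separation for concave scores persists with i.i.d. data.

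The main tool is a dimension-free spectral gap inequality for families of log-concave densities, proved in a few lines from Prékopa's theorem.

## 1 Introduction

*Selection* is a basic task in differential privacy (DP). The input is a vector $s\in\mathbb R^N$ of scores, and two inputs are neighbors if $\|s-s'\|_\infty\le1$. An algorithm has error $\alpha$ at confidence $1-\beta$ if, on every input, it returns $j$ with $s_j\ge\max_i s_i-\alpha$ with probability at least $1-\beta$. Throughout we write
$$L=\log N,\qquad b=\log(1/\beta).$$
The exponential mechanism [MT07] has error $O((L+b)/\varepsilon)$. That these terms add is the source of sub-Gaussian confidence intervals for many private estimators, and of their robustness [GH22].

With $N=2^d$ candidates the mechanism is slow. Hopkins, Kamath and Majid [HKM22] gave a general remedy: use the value of a convex program as the score, so that the output density is log-concave. Later work allows quasi-concave scores [HKMN23], or samples a linear sketch and decodes it [CSS26]. These methods ask for one function that is both concave in the candidate and stable in the data. It is not clear that such a function exists for a given task, even with unlimited computation. We ask:

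> *Is log-concave sampling as powerful as the exponential mechanism?*

**Definition 1.1.** Fix a connected neighbor relation on inputs. A *mechanism with parameter $\varepsilon$* is a family of probability densities $p_X=e^{-V_X}$ on one open convex set $\mathcal C\subseteq\mathbb R^D$, with $V_X$ finite and $|V_X-V_{X'}|\le\varepsilon$ for neighbors $X,X'$.

- It is *log-concave* if every $V_X$ is convex.
- It is *quasi-concave of size $S$* if every $V_X$ has convex sublevel sets, $\sup V_X-\inf V_X\le S$, and $D\le S$.

A *log-concave algorithm with budget $\varepsilon$* tosses coins and then draws one sample from each of a sequence of log-concave mechanisms. Each mechanism is chosen measurably from the coins and earlier samples. The number of rounds is bounded but arbitrary, and the parameters sum to at most $\varepsilon$ on every run. The output is any function of the coins and samples.

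Log-concave mechanisms include the Laplace and $K$-norm mechanisms [HT10] and every instance of the Sum-of-Squares exponential mechanism of [HKM22], at any degree. Using the approximate sampler of [BST14] changes failure probabilities only by a factor $e^{O(\varepsilon)}$.

**Theorem 1.2 (Main Theorem; combination of Theorems 6.2 and 7.2).** *Let $N$ be large, $\varepsilon\le1$ and $b\ge1$. Every log-concave selection algorithm with budget $\varepsilon$ has error*
$$\alpha\ \ge\ \Omega\left(\frac{L\cdot b}{\varepsilon\,\log(L+b)}\right).$$
*If it may also call quasi-concave mechanisms of size $S$, the bound holds with $\log(S+L+b)$ in the denominator.*

*Conversely, two log-concave samples achieve error $O(Lb\log L/\varepsilon)$. For $L^2\le b\le N$, a log-concave algorithm attains the lower bound up to a constant factor.*

So with $2^d$ candidates and failure probability $2^{-d}$, concavity raises the optimal error from $d/\varepsilon$ to $\tilde\Theta(d^2/\varepsilon)$. The bound is unconditional.

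**One sample suffices at constant confidence.** The upper bound comes from a simulation of arbitrary private algorithms.

**Theorem 1.3 (see Theorem 5.1).** *Let $M$ be $\varepsilon$-DP with $N\ge3$ outputs, and let $\delta\le1/4$. There is a one-round log-concave algorithm with budget $O(\varepsilon\delta^{-1}\log(L/\delta))$ whose output is within total variation $\delta$ of $M(X)$ for every $X$.*

**Independent samples.** In Theorem 1.2 the input is the score vector, which is all that the exponential mechanism reads. One might hope to do better by looking at individual records. A separation remains for ordinary datasets, where neighbors differ in one record and mechanisms may depend on the records in any way.

**Theorem 1.4 (combination of Theorems 6.3 and 7.3).** *Given i.i.d. samples from a product distribution on $\{0,1\}^N$, consider finding, with probability $1-1/N$, a coordinate whose mean is within $1/10$ of the largest. For $\varepsilon\le L^{-1/2}$, log-concave algorithms need $\Omega\big(L^{3/2}/(\varepsilon\sqrt{\log L})\big)$ samples, and $\tilde O(L^{3/2}/\varepsilon+L^3)$ samples suffice for them.*

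The exponential mechanism solves this problem with $O(L/\varepsilon)$ samples.

**Scope.** Definition 1.1 accounts for privacy by basic composition, as [HKM22] does. It excludes analyses that rely on hiding intermediate randomness, such as amplification by subsampling. Our upper bounds concern existence and do not run in time polynomial in $L$. We leave open whether Theorem 1.4 holds for constant $\varepsilon$ or for quasi-concave scores, and whether the exponent rises to $2$ for non-product distributions.

### 1.1 Related Work

| Algorithm | Log-concave | Rounds | $\varepsilon\alpha$ at $\beta=1/3$ | $\varepsilon\alpha$ at $\beta=2^{-d}$ |
|---|---|---|---|---|
| Exponential mechanism [MT07] | No | 1 | $O(d)$ | $O(d)$ |
| Binary tree with Laplace noise [Ste25] | Yes | $d$ | $O(d^2)$ | $O(d^2)$ |
| Theorem 1.3 | Yes | 1 | $O(d\log d)$ | – |
| Theorem 1.2 | Yes | any | – | $\Omega(d^2/\log d)$ |

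*Table 1: Selection among $2^d$ candidates under pure DP.*

The closest earlier question is Steinke's [Ste25]: can selection be solved by adding noise to adaptively chosen low-sensitivity queries? Leeman and Manurangsi [LM25] obtained expected error within $(\log L)^{11}$ of optimal using Gaussian noise under concentrated DP, and left Laplace noise open. Asi et al. [AFN+26] study selection from noisy aggregates. Log-concave mechanisms form a much larger class than noise addition, since the shape of the density may depend on the data. The only lower bound we know that is specific to concave scores concerns one mechanism, the exponential mechanism over the elliptope [CSS26, Proposition 7.20].

Our inequality is a nonlinear spectral gap. Naor [Nao17] showed that expanders do not embed well in low-dimensional normed spaces, and we borrow the principle that a spectral gap can be played against convexity. The quantity we bound is the umlaut information of [GOR+25].

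## 2 Techniques

**Lower bounds.** Draw the input at random and replace each mechanism by the normalized geometric mean of its densities. The modified algorithm ignores its input, so it fails often. If the geometric means have masses $e^{-U_t}$, the real algorithm then fails with probability $\exp(-O(1+\sum_tU_t))$.

Suppose the input is a random vertex of an expander. For each fixed output $\theta$, the log-density at $\theta$ is nearly the same for most inputs. This holds for every private mechanism. The exponential mechanism succeeds anyway, because each input puts its mass on the few outputs for which that input is exceptional. A log-concave function cannot hide mass in this way (Lemma 4.2). Averaging log-densities over a short random walk preserves log-concavity and makes the exceptions rare enough to apply this fact.

**Simulation.** Adding a large constant to the best coordinate of a noise vector reveals the winner, but is not private. We instead let a convex program spread a fixed total shift among the coordinates, with a reward for shifting high-scoring ones. With doubly exponential noise, a shift of $O(\log\log N)$ is visible. Public Gumbel noise makes near-ties rare, so the shift usually stays on one coordinate.

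## 3 Preliminaries

Logarithms are natural, and $C$ denotes an absolute constant. A Markov kernel $P$ with stationary law $\pi$ is *$\gamma$-mixing* if $\|Pf-\mathbf E f\|_{L_2(\pi)}\le\gamma\|f-\mathbf E f\|_{L_2(\pi)}$ for all $f$.

**Fact 3.1 [Pré73].** If $F(t,\theta)$ is log-concave, then so is $t\mapsto\int F(t,\theta)\,d\theta$.

**Fact 3.2 (expanders [HLW06, AM85]).** There is a constant $\Delta$ such that, for every large $N$, some symmetric stochastic $N\times N$ matrix $A$ with at most $\Delta$ nonzero entries per row is $1/e$-mixing for the uniform law. Join $u,v$ when $A_{uv}>0$. This graph has diameter at most $2L$. If $f$ changes by at most $K$ along edges, then $\Pr(|f-\mathbf Ef|\ge rK)\le Ce^{-r/C}$.

**Fact 3.3 [BGL14, Chapters 4–5].** Let $z\in\mathbb R^N$ have independent logistic coordinates, so $\Pr(z_j\ge r)=1/(1+e^r)$. Its Langevin semigroup $P_t$ is $e^{-t/C}$-mixing. For bounded $f$ that is $\kappa$-Lipschitz in $\ell_2$, we have $P_te^f\le\exp(P_tf+t\kappa^2)$.

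The first claim is tensorization of the Poincaré inequality. The second is Herbst's argument applied to the local log-Sobolev inequality for convex potentials.

**Fact 3.4 [McD89].** If a function $f$ of $n$ independent variables changes by at most $\varepsilon$ when one variable changes, then $\mathbf Ee^{f-\mathbf Ef}\le e^{n\varepsilon^2/8}$.

**Fact 3.5 ($\ell_\infty$ mechanism [HT10, SU16]).** Adding noise $Z$ with density proportional to $e^{-\varepsilon\|Z\|_\infty}$ to $D$ queries of sensitivity $1$ is a log-concave mechanism with parameter $\varepsilon$. Here $\varepsilon\|Z\|_\infty\sim\mathrm{Gamma}(D)$, and a $\mathrm{Gamma}(k)$ variable exceeds $2k+2b$ with probability at most $e^{-b}$.

## 4 Meta-Theorem on Log-Concave Mechanisms

Let $X$ be a random input with finitely many possible values. For a mechanism $p_X=e^{-V_X}$, define
$$\bar V=\mathbf E\,V_X,\qquad U=-\log\int e^{-\bar V}.$$
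The meta-theorem bounds $U$. It says that averaging convex potentials globally loses little more mass than averaging them along a mixing kernel.

**Theorem 4.1 (spectral gap for log-concave densities).** *Let $z\sim\pi$, and let $W_z:\mathcal C\to\mathbb R$ be convex, with $e^{-W_z}$ integrable and $|W_z-W_{z'}|\le B$ for all $z,z'$. Put $\bar W=\mathbf EW_z$. If $P$ is $\gamma$-mixing and acts on the index $z$, then*
$$\log\int e^{-\bar W}\ \ge\ \mathbf E_z\log\int e^{-(PW)_z}\ -\ 2\gamma B(B+1).$$

The proof rests on one lemma.

**Lemma 4.2 (no hidden mass).** *Let $q$ be a log-concave probability density. Suppose $qe^\phi$ is log-concave and $|\phi|\le B$. Then $\log\mathbf E_qe^\phi\le2(B+1)\,\mathbf E_q|\phi|$.*

*Proof.* The function $(t,\theta)\mapsto\min\{q(\theta)e^{\phi(\theta)},q(\theta)e^t\}$ is a minimum of log-concave functions, so it is log-concave. By Fact 3.1, $G(t)=\log\mathbf E_qe^{\min(\phi,t)}$ is concave. Hence
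$$\log\mathbf E_qe^\phi=G(B+1)\le(B+1)G(1)-B\,G(0).$$
Since $e^x\le1+2x$ on $[0,1]$, we have $G(1)\le2\mathbf E_q\phi_+$. By Jensen's inequality, $G(0)\ge-\mathbf E_q\phi_-$. ∎

*Proof of Theorem 4.1.* Apply the lemma with $q\propto e^{-\bar W}$ and $\phi_z=\bar W-(PW)_z$:
$$\log\int e^{-(PW)_z}-\log\int e^{-\bar W}\le2(B+1)\,\mathbf E_{\theta\sim q}|\phi_z(\theta)|.$$
For each fixed $\theta$, mixing gives $\mathbf E_z|\phi_z(\theta)|\le\gamma B$. Since $q$ does not depend on $z$, averaging over $z$ finishes the proof. ∎

Bounds on $U$ survive adaptive composition.

**Lemma 4.3.** *Consider a random instance, consisting of an input $X$ and a set of correct outputs, for which each fixed output is wrong with probability at least $1/2$. Suppose an algorithm errs with probability at most $\beta$, and on every run the values $U$ of the mechanisms it calls sum to at most $u$. Then $b\le2u+2$.*

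*Proof.* For each mechanism, $q=e^{U-\bar V}$ is a probability density, and $\mathbf E_X\mathrm{KL}(q\|p_X)=U$. Let $\mathbb P$ be the joint law of instance and transcript. Let $\mathbb Q$ be their law when each call is answered from its $q$.

Under $\mathbb Q$ the transcript is independent of the instance. The chain rule therefore gives $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbf E_{\mathbb Q}\sum_tU_t\le u$. Independence also gives the event of an error $\mathbb Q$-probability at least $1/2$. Data processing on this event yields $u\ge b/2-\log2$. ∎

## 5 Simulation by One Sample

**Theorem 5.1.** *Let $N\ge3$ and $\delta\le1/4$. There is a random family of log-concave densities $e^{-V_\nu}$ on $\mathbb R^N$, indexed by the distributions $\nu$ of full support on $[N]$, with these properties.*

1. *Always, $|V_\nu-V_{\nu'}|\le C\delta^{-1}\log(L/\delta)\,\|\log\nu-\log\nu'\|_\infty$.*
2. *For each $\nu$, draw the family and then $x\sim e^{-V_\nu}$. The law of $\arg\max_jx_j$ is within total variation $\delta$ of $\nu$.*

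Theorem 1.3 follows by taking $\nu$ to be the law of $M(X)$, whose support does not depend on $X$.

### 5.1 The Score Function

Let $\psi(z)=e^z-z$, so that $\int e^{-\psi}=1$. For $a\in\mathbb R^N$ and $\lambda\ge4$, define
$$F_a(x)=\min\Big\{\sum_j\big(\psi(x_j-t_j)-a_jt_j\big)\ :\ t\ge0,\ \sum_jt_j=\lambda\Big\}.$$
The objective is jointly convex in $(x,t)$, so $F_a$ is convex. Also $|F_a-F_{a'}|\le\lambda\|a-a'\|_\infty$.

**Lemma 5.2.** *Suppose $\sum_{j\ne i}e^{a_j-a_i}\le e^{-2}$, and let $x$ have density proportional to $e^{-F_a}$. Then $\arg\max_jx_j\ne i$ with probability at most*
$$4e^{-\lambda/4}+2(1+\lambda)\big(e^{-\lambda/2}+2N\exp(-e^{\lambda/4})\big).$$

*Proof.* Shifting $a$ by a constant does not change the density, so assume $i=1$ and $a_1=0$. Put $g_j=-a_j$. Then $g_j\ge2$ for $j>1$. The choice $t=\lambda e_1$ shows that $\int e^{-F_a}\ge1$, so it suffices to bound unnormalized masses.

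Let $h_u(x)=\max_{0\le t\le\lambda}e^{-\psi(x-t)-ut}$. Since $\sum_jt_j=\lambda$, for every $\xi$ we have
$$e^{-F_a(x)}\le e^{-\xi\lambda}\prod_jh_{g_j-\xi}(x_j).\tag{1}$$
For $u\ge1$, put $z_u=\log(1+u)$, where $\psi'(z_u)=u$. For $x\le z_u$ we have $h_u(x)=e^{-\psi(x)}$. For $x>z_u$, the tangent line to $\psi$ at $z_u$ gives $h_u(x)\le(1+u)e^{-1-u}e^{-u(x-z_u)}$. Thus $\int h_u\le1+e^{-u}$. For $\xi\in\{0,1/2\}$, it follows that any subset of the factors $j>1$ in (1) integrates to at most $2$.

*The event $x_1\le\lambda/2$.* Take $\xi=1/2$. Since $\psi(z)+z/2\ge0$, we have $h_{-1/2}(x)\le e^{x/2}$. The event has mass at most $e^{-\lambda/2}\cdot2e^{\lambda/4}\cdot2$.

*The event that $x_j\ge\lambda/2$ for some $j>1$.* Take $\xi=0$, and note that $\int h_0\le1+\lambda$. For $x\ge0$, either $t\ge x/2$ or $x-t\ge x/2$, so $h_u(x)\le e^{-ux/2}+e^{-\psi(x/2)}$. For $u\ge2$ this gives
$$\int_{\lambda/2}^\infty h_u\le e^{-u\lambda/4}+2\exp(-e^{\lambda/4}).$$
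Finally, $\sum_{j>1}e^{-g_j\lambda/4}\le(\sum_{j>1}e^{-g_j})^{\lambda/4}\le e^{-\lambda/2}$. A union bound over $j$ gives the second term in the lemma.

Outside these two events, $x_1$ is the largest coordinate. ∎

Inequality (1) also shows that $e^{-F_a}$ is integrable for these $a$, and hence for all $a$.

### 5.2 Proof of Theorem 5.1

Take $\lambda=C\log(L/\delta)$, so that the bound of Lemma 5.2 is at most $\delta/2$. Let $\rho=1+2e^2/\delta$. Draw independent standard exponential variables $E_j$, and set
$$T_j=E_j/\nu_j,\qquad a_j=-\rho\log T_j,\qquad e^{-V_\nu}\propto e^{-F_a}.$$
Property 1 holds with constant $2\lambda\rho$, where the factor $2$ accounts for normalization.

The index $i^*=\arg\min_jT_j$ has law $\nu$; this is the Gumbel-max trick. Moreover,
$$\mathbf E\sum_{j\ne i^*}e^{a_j-a_{i^*}}=\sum_{i\ne j}\int_0^\infty\nu_ie^{-t(1-\nu_j)}\int_t^\infty\nu_je^{-\nu_ju}\Big(\frac tu\Big)^\rho du\,dt\le\int_0^\infty\frac{te^{-t}}{\rho-1}\,dt=\frac1{\rho-1}.$$
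By Markov's inequality, the hypothesis of Lemma 5.2 holds for $i^*$ with probability at least $1-\delta/2$. So $\arg\max_jx_j=i^*$ with probability at least $1-\delta$. ∎

## 6 Selection Algorithms

### 6.1 Arbitrary Scores

We first record a $D$-ary version of Steinke's tree algorithm [Ste25].

**Lemma 6.1.** *For $D\ge2$ and $T=\lceil\log_DN\rceil$, a log-concave algorithm achieves error $4T(DT+b)/\varepsilon$.*

*Proof.* Place the candidates at the leaves of a $D$-ary tree of depth $T$. At each node, release the maximum score below each child using Fact 3.5 with parameter $\varepsilon/T$, and move to the apparent best child. Each step loses at most $2\|Z\|_\infty$. The total loss is dominated by $2T/\varepsilon$ times a $\mathrm{Gamma}(DT)$ variable. ∎

**Theorem 6.2.** *A two-round log-concave algorithm achieves error $O(Lb\log L/\varepsilon)$. For $L^2\le b\le N$, a log-concave algorithm achieves error $O(Lb/(\varepsilon\log b))$.*

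*Proof.* Let $m=\lceil\log_2(2/\beta)\rceil$. Apply Theorem 1.3 with $\delta=1/4$ to the exponential mechanism with parameter $\varepsilon/(Cm\log L)$. The result has error $O(Lm\log L/\varepsilon)$ with probability at least $1/2$. Run $m$ independent copies, which together form one log-concave mechanism. Then choose among their outputs using Fact 3.5 with parameter $\varepsilon/2$.

For the second claim, take $D=\lceil b/L\rceil\ge\sqrt b$ in Lemma 6.1. ∎

### 6.2 Product Distributions

Let $\mathcal D_\mu$ be the product distribution on $\{0,1\}^N$ with mean $\mu$.

**Theorem 6.3.** *Let $N$ be large. From $n=\tilde O(L^{3/2}/\varepsilon+L^3)$ samples of $\mathcal D_\mu$, a log-concave algorithm finds $j$ with $\mu_j\ge\max_i\mu_i-1/10$ with probability $1-1/N$. The $\tilde O$ hides powers of $\log L$.*

*Proof.* Set $m=\lceil C_0L\rceil$, $g=\lceil\sqrt L\rceil$ and $w=c_0/\sqrt L$, with $C_0$ a large constant and $c_0$ a small one. Call an event *likely* if it fails with probability $O(N^{-2})$. The algorithm reads the data in four stages, each with budget $\varepsilon/4$.

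A *statistic* is a function of $\mu$ that is $2$-Lipschitz in $\ell_\infty$. The empirical mean is likely within $w/200$ of $\mu$ in $\ell_\infty$. By evaluating statistics there, we can do the following with likely success:

- **(E)** estimate $O(L)$ statistics to within $w/20$, by Fact 3.5;
- **(S)** among $L^{O(1)}$ statistics, select one within $w/20$ of the largest, by Lemma 6.1 with $D=2$.

**Reduction to isolation.** For $I\subseteq[N]$, let $\mu_{(k)}(I)$ be the $k$-th largest mean in $I$, or $-1$ if $|I|<k$. Write $\mu_{(k)}=\mu_{(k)}([N])$. The *margin* of $I$ is the statistic
$$\mu_{(1)}(I)-\max\{\mu_{(2)}(I),\ \mu_{(1)}-1/10\}.$$
It suffices to list $L^{O(1)}$ sets, one of which has margin at least $w/2$. Indeed, (S) then finds a set $I$ with margin at least $w/4$, whose best element is a correct output. For each bit position, (E) compares the largest mean in $I$ among indices with that bit $0$ against the largest among indices with that bit $1$. These comparisons spell out the best element.

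The list has two parts, and the algorithm always builds both.

**Few good candidates.** List all parts of $m$ independent random partitions of $[N]$ into $2m$ parts. Suppose $\mu_{(m)}\le\mu_{(1)}-w$. Each partition separates the best candidate from all other means above $\mu_{(1)}-w$ with probability at least $1/2$. So some part likely has margin at least $w$.

**Many good candidates.** Now suppose $\mu_{(m)}>\mu_{(1)}-w$. Use (E) to estimate $\mu_{(k)}$ for $k=m,2^gm,2^{2g}m,\dots$, up to the first value above $N$. There are $O(\sqrt L)$ values. Let $k$ be the first after which the estimate drops by more than $2w$, and let $\tau$ be the estimate of $\mu_{(k)}$ minus $w/20$. Then
$$\mu_{(k)}\ge\tau,\qquad\mu_{(2^gk)}\le\tau-w,\qquad\tau-w\ge\mu_{(1)}-O(w\sqrt L)\ge\mu_{(1)}-1/10.$$

Assign each candidate independently to one of $k$ groups and, within its group, to one of $M=20\cdot4^g$ buckets. Keep the first $m$ groups. A group is *fine* if it contains a mean of at least $\tau$, and none of its buckets contains two means above $\tau-w$. These conditions fail with probabilities at most $1/e$ and $1/40$. By negative association [DR98], the Chernoff bound applies to each count of failures. So it is likely that at least $m/2$ groups are fine.

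Give each bucket $I$ the score $\mu_{(1)}(I)$ truncated to $[\tau-w,\tau]$. In each group, consider the distribution on buckets with weights $\exp(2\log(4M)\cdot\text{score}/w)$. In a fine group it picks a bucket of score at least $\tau-w/2$, and hence of margin at least $w/2$, with probability at least $3/4$.

Simulate these $m$ distributions independently by Theorem 5.1 with $\delta=1/4$. Let $e^{-V_\mu}$ be the product density. A sample from it names $m$ buckets, and except with probability $2^{-m/2}$ one has margin at least $w/2$. It remains to approximate this density privately.

**Privacy of the last stage.** The groups are disjoint and $\log(4M)/w=O(L)$. By Theorem 5.1 and Cauchy–Schwarz,
$$|V_\mu-V_{\mu'}|\le O(L\log L)\sum_{\text{groups }G}\min\Big\{w,\max_{j\in G}|\mu_j-\mu'_j|\Big\}\le O(L^{3/2}\log L)\max_{|J|\le m}\min\{1,\|\mu_J-\mu'_J\|_2\}.$$

Let $\|\cdot\|_*$ be the largest discrepancy of two distributions on a halfspace that depends on at most $m$ coordinates. Fix $J$, put $r=\|\mu_J-\mu'_J\|_2$, and project both distributions onto the unit vector along $\mu_J-\mu'_J$. The projections have means $r$ apart and tails $e^{-2t^2}$. Writing $r$ as the integral of the difference of their distribution functions gives
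$$r\le(r+2\log L)\|\mathcal D_\mu-\mathcal D_{\mu'}\|_*+L^{-2}.$$
Hence $|V_\mu-V_{\mu'}|\le\kappa\|\mathcal D_\mu-\mathcal D_{\mu'}\|_*+1$ with $\kappa=O(L^{3/2}\log^2L)$.

Let $\hat{\mathcal D}_X$ be the empirical distribution. Following McShane [McS34], sample with density proportional to $e^{-V_X}$, where
$$V_X=\sup_{\mu'}\big(V_{\mu'}-\kappa\|\hat{\mathcal D}_X-\mathcal D_{\mu'}\|_*\big).$$
A supremum of convex functions is convex, and the mechanism has parameter $2\kappa/n\le\varepsilon/4$.

There are $e^{O(L^2)}$ halfspaces of $\{0,1\}^N$ to consider, so it is likely that $\|\hat{\mathcal D}_X-\mathcal D_\mu\|_*=O(L/\sqrt n)$. In that case $|V_X-V_\mu|\le O(\kappa L/\sqrt n)+1\le L$. The stage then fails with probability at most $e^{2L}2^{-m/2}\le N^{-2}$. ∎

## 7 Lower Bounds

### 7.1 Arbitrary Scores

**Proposition 7.1.** *Let $p_v=e^{-V_v}$ be probability densities indexed by the vertices of the graph of Fact 3.2, with $|V_u-V_v|\le K$ along edges. Let $v$ be uniform.*

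1. *If the densities are log-concave, then $U\le CK\log(L+K)$.*
2. *If they are quasi-concave of size $S$, then $U\le CK\log(S+L+K)$.*

*Proof.* Part 2 is proved in Appendix A. For part 1, apply Theorem 4.1 with $P=A^k$, $\gamma=e^{-k}$ and $B=2KL$. Since $(PV)_v\le V_v+Kk$, we have $\int e^{-(PV)_v}\ge e^{-Kk}$. Therefore
$$U\le Kk+4e^{-k}KL(2KL+1).$$
Take $k=\lceil\log(4L(2KL+1))\rceil$. ∎

To see the link with [Nao17], let $f$ be a $1$-Lipschitz map from the graph to a $D$-dimensional normed space. The densities $p_v\propto e^{-D\|\theta-f(v)\|}$ have $U\ge\frac D4\mathbf E\|f(u)-f(v)\|-D\log2$ for independent $u,v$. So the average distance is $O(\log(D+L))$, which for $D\ge L$ is Naor's bound for expanders.

**Theorem 7.2.** *The lower bounds of Theorem 1.2 hold.*

*Proof.* We begin with the usual packing bound. Comparing the inputs $0$ and $\lceil\alpha+1\rceil e_j$ for all $j$ gives $1\ge N(1-\beta)e^{-\varepsilon(\alpha+2)}$. So $\varepsilon\alpha\ge L/2$.

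Choose $r=\Theta(L)$ such that every ball of radius $r$ in the expander has at most $N/2$ vertices. Let $m=\lfloor\alpha/r\rfloor+1$ and $K=m\varepsilon$. By the packing bound, $K=\Theta(\varepsilon\alpha/L)$ and $K=\Omega(1)$.

For a uniform vertex $v$, use the input $s^v_j=-m\cdot\mathrm{dist}(v,j)$. An output $j$ is correct only if $\mathrm{dist}(v,j)<r$, so each fixed output is wrong with probability at least $1/2$.

Adjacent vertices give inputs at $\ell_\infty$ distance at most $m$. Thus Proposition 7.1 applies to a call with parameter $\varepsilon_t$, with $m\varepsilon_t$ in place of $K$. Summing over the calls and using Lemma 4.3,
$$b\le O(K\log(S+L+K)),$$
where $S=0$ if all calls are log-concave. Either $K\ge b$, or $K=\Omega(b/\log(S+L+b))$. Both give the claim. ∎

Some bound on the size $S$ is necessary. If $\nu_X$ is the law of any $\varepsilon$-DP algorithm with outputs in $[N]$, then
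$$p_X(\theta)=\sum_j\nu_X(j)\,M^{-j}\,\mathbf 1[0<\theta<M^j]$$
is a decreasing density with parameter $\varepsilon$. From a sample, $\lceil\log_M\theta\rceil$ recovers $j$ with probability $1-1/M$. This mechanism has enormous range. By contrast, scores that count how many records must change, as in [HKMN23], have range at most $n$.

### 7.2 Product Distributions

**Theorem 7.3.** *Let $N$ be large, $\alpha\le1/10$ and $b\ge8$. Suppose that for every $\mu$, a log-concave algorithm with budget $\varepsilon$ and $n$ samples of $\mathcal D_\mu$ finds $j$ with $\mu_j\ge\max_i\mu_i-\alpha$ with probability $1-\beta$. Then*
$$n\ge\Omega\left(\min\left\{\frac b{\varepsilon^2},\ \frac{L\sqrt b}{\alpha\varepsilon\sqrt{\log(Lb/\alpha)}}\right\}\right).$$

*Proof.* Draw $z$ as in Fact 3.3. Set $\eta=20\alpha/L$ and $\mu_j=\Phi(\eta z_j)$, where $\Phi$ is the standard normal distribution function. Draw $X\sim\mathcal D_\mu^n$.

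For fixed $j$, with probability at least $1/2$ we have both $z_j\le L/4$ and $\max_iz_i\ge L/2$. Then $j$ is wrong, because $\Phi(10\alpha)-\Phi(5\alpha)\ge5\alpha\Phi'(1)>\alpha$. So Lemma 4.3 applies.

Consider a call with parameter $\varepsilon'\le\varepsilon$. Define $W_z=\mathbf E[V_X\mid z]$. These functions are convex, their average is $\bar V$, and they differ by at most $B=\varepsilon'n$. Applying Fact 3.4 at each $\theta$ and integrating gives
$$\int e^{-W_z}\ge e^{-n\varepsilon'^2/8}.$$

A record can be generated by thresholding $\mathcal N(\eta z,I)$ at zero. So records drawn under $z$ and $z'$ can be coupled to differ with probability at most $\eta\|z-z'\|_2$. It follows that $z\mapsto W_z(\theta)$ is $\kappa$-Lipschitz with $\kappa=\varepsilon'n\eta$. By Fact 3.3,
$$\int e^{-(P_tW)_z}\ge e^{-t\kappa^2}\int(P_te^{-W})_z\ge e^{-t\kappa^2-n\varepsilon'^2/8}.$$
Theorem 4.1 now gives
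$$U\le n\varepsilon'^2/8+t(\varepsilon'n\eta)^2+2e^{-t/C}\varepsilon'n(\varepsilon n+1).$$

Take $t$ to be a large constant times $\log(2+\varepsilon n)$ and sum over the calls. Lemma 4.3 yields
$$b\le n\varepsilon^2/4+2t(\varepsilon n\eta)^2+4.$$
Since $b\ge8$, either $n\varepsilon^2\ge b$ or $t(\varepsilon n\eta)^2\ge b/8$. In the second case, either $\varepsilon n\ge L\sqrt b/\alpha$ or $t=O(\log(Lb/\alpha))$. Each case gives the claim. ∎

## A Deferred Proof: Quasi-Concave Scores

We prove part 2 of Proposition 7.1. If $K$ is below a small constant, the tail bound in Fact 3.2 gives $\mathbf E_ve^{-V_v(\theta)}\le(1+O(K))e^{-\bar V(\theta)}$. Integrating gives $U=O(K)$.

So assume $K=\Omega(1)$. Put $R=S+L+K$ and $H=S+2KL+2$. Averages of quasi-convex functions need not be quasi-convex, so we will apply Lemma 4.2 to the gauges of sublevel sets. This requires a point interior to most of them.

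**Step 1: a common level.** All values $V_v(\theta)$ lie in at most $H$ intervals $(t-1,t]$ with $t$ an integer. For each $v$, one of these carries $p_v$-mass at least $1/H$. So there are a level $t$ and a set $I$ of at least $N/H$ vertices such that the convex sets $\Omega_v=\{V_v\le t\}$ satisfy
$$\operatorname{vol}\Omega_v\ge a:=e^{t-1}/H\qquad(v\in I).$$
Also $\operatorname{vol}\mathcal C\le e^{t+H}$. Let $\nu_v$ be the uniform distribution on $\Omega_v$ for $v\in I$, and the zero measure otherwise. Then $\nu=\mathbf E_v\nu_v$ has mass at least $1/H$ and density at most $1/a$.

**Step 2: a well-filled ellipsoid.** This step is a form of outlier removal [DV04]. By John's theorem, $\mathcal C$ lies in an ellipsoid $Q$ of volume at most $D^De^{t+H}$. Let $J=\log_2(2D^De^{H+1}H^2)$ and $\eta=1/(2J+2)$.

Measure lengths so that $Q$ is a unit ball. Suppose a slab $|\theta_1-c|\le1/(4D)$, in some direction, contains all but an $\eta$ fraction of $\nu|_Q$. Replace $Q$ by the ellipsoid
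$$8D(\theta_1-c)^2+\big(1-\tfrac1{2D}\big)\|\theta_\perp\|^2\le1.$$
It contains the slab's intersection with $Q$ and has at most half the volume of $Q$. Repeat while possible.

During the first $J+1$ steps, $\nu(Q)\ge1/(2H)$, which forces $\operatorname{vol}Q\ge a/(2H)$. So the process stops within $J$ steps. Let $o$ be the mean of $\nu|_Q$ for the final $Q$. Then
$$\Sigma:=\int_Q(\theta-o)(\theta-o)^\top d\nu\succeq\sigma\,\mathrm{Id},\qquad\sigma=\frac\eta{32D^2H}\ge R^{-O(1)}.$$

**Step 3: a common ball.** Let $P=A^k$, with $k$ a sufficiently large constant times $\log R$. The convex set $\Omega_v^+=Q\cap\{V_v\le t+Kk\}$ contains $Q\cap\Omega_u$ whenever $P_{vu}>0$. So it carries the measure $(P\nu)_v|_Q$.

Let $m_v$ and $\Sigma_v$ be the first and second moments of this measure about $o$. Mixing gives $\mathbf E\|m_v\|^2\le4e^{-2k}$ and $\mathbf E\|\Sigma_v-\Sigma\|_F^2\le16e^{-2k}$. Hence all but a $1/(4D)$ fraction of vertices are *good*, meaning that $\|m_v\|\le\sigma/16$ and $\Sigma_v\succeq\frac\sigma2\mathrm{Id}$.

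For good $v$, the closure of $\Omega_v^+$ contains the ball of radius $\rho=\sigma/8$ about $o$. Otherwise, for some unit vector $y$, the function $Y=\langle y,\theta-o\rangle$ lies in $[-2,\rho]$ on $\Omega_v^+$. Then $Y^2\le2\rho+(\rho-2)Y$ there. Integrating gives $\sigma/2\le\sigma/4+\sigma/8$, a contradiction.

**Step 4: a large common part.** For good $v$, let $g_v$ be the gauge of $\Omega_v^+$ centered at $o$. For other $v$, let $g_v=0$. These functions are convex and lie in $[0,2/\rho]$ on $Q$. Moreover $(Pg)_v\le1$ on $Q\cap\Omega_v$. Put
$$\bar g=\mathbf E_vg_v,\qquad h=2D(\bar g-1)_+,\qquad h_v=2D((Pg)_v-1)_+,$$
and let $q\propto e^{-h}$ on $Q$.

Since $\nu(Q)\ge1/(2H)$, at least a $1/(4H)$ fraction of vertices have $\nu_v(Q)\ge1/(4H)$. For these,
$$\int_Qe^{-h_v}\ge\operatorname{vol}(Q\cap\Omega_v)\ge a/(4H).$$
We also have $|h-h_v|\le4D/\rho$ on $Q$, and $\mathbf E_v\mathbf E_q|h-h_v|\le4De^{-k}/\rho$. By Markov's inequality and the choice of $k$, one of these vertices has $2(4D/\rho+1)\mathbf E_q|h-h_v|\le1$. Lemma 4.2 with $\phi=h-h_v$ gives $\int_Qe^{-h}\ge a/(4eH)$.

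Let $E=\{\bar g\le1-1/(2D)\}$. Since $\bar g$ is homogeneous about $o$,
$$\int_Qe^{-h}\le\operatorname{vol}\{\bar g\le1\}\int_0^\infty\Big(1+\frac u{2D}\Big)^De^{-u}\,du\le2\operatorname{vol}\{\bar g\le1\}\le4\operatorname{vol}E.$$
Therefore $\operatorname{vol}E\ge e^tR^{-O(1)}$.

Fix $\theta\in E$. By Markov's inequality, $g_v(\theta)<1$ for at least a $1/(2D)$ fraction of vertices. So at least a $1/(4D)$ fraction are good and have $\theta\in\Omega_v^+$, which implies $V_v(\theta)\le t+Kk$. The tail bound in Fact 3.2 now gives $\bar V(\theta)\le t+O(K\log R)$. Hence
$$e^{-U}\ge\operatorname{vol}(E)\,e^{-t-O(K\log R)}\ge e^{-O(K\log R)},$$
where the last step uses $K=\Omega(1)$. ∎
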